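# The Vapnik–Chervonenkis Rate for Linear Investment Rules under an Entropy Condition, without Mixing or Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rule chosen to maximise past profit earns part of that profit by fitting noise. We bound this part for linear rules in lagged predictors, without assuming mixing, ergodicity or stationarity. Suppose that a fixed number of predictor series have bounded second moments and conditional differential entropies bounded below, and that return innovations are conditionally sub-Gaussian. In a sample of size $N$, a search over all rules with $s$ non-zero coefficients, placed at any of up to $N$ lags, then produces expected spurious profit $O(\sqrt{s\log(eN/s)/N})$ per period. This is the rate for independent regressors, and Gaussian white noise attains it when $N$ lags are available. For bounded returns, an explicit but computationally expensive real-time strategy matches the best rule in hindsight up to the same expected error. Both errors therefore vanish for $K$ consecutive lags whenever $K=o(N)$. The method also shows that, with high probability, a linear threshold autoregression of order $K$ can reproduce only $O(K)$ fair coin tosses.

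**Keywords:** Investment rules, Data snooping, Martingales, Entropy, Online learning, Mahler measure.

**JEL:** C14, C22, C53, G11.

## 1 Introduction

Many investment rules take a position according to the sign of a weighted sum of past observations. Momentum rules, moving-average rules in log prices and rules based on autoregressions all have this form. Their lags and weights are usually chosen by looking at past profits, which makes those profits hard to interpret (Sullivan *et al.* 1999).

Skouras (1998) treats this choice as estimation of a risk neutral investor's best predictor. He proves consistency for a fixed model, taking a uniform law of large numbers as an assumption. He identifies the combination of discontinuous loss and time dependence as the obstacle to further results, and warns that optimising technical rules or neural networks may be inconsistent. The objective of this paper is to determine how large a model such an investor can fit to one series whose dependence is unknown.

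For independent observations the answer comes from the theory of Vapnik and Chervonenkis (1971); see Kitagawa and Tetenov (2018) for its application to decision rules. There are two main routes to dependent data.

The first assumes mixing and divides the sample into nearly independent blocks (Yu 1994, McDonald *et al.* 2017). Related work on time-series decision rules includes Jiang and Tanner (2010), Elliott and Lieli (2013) and Kitagawa *et al.* (2026). When a rule uses $K$ lags, the blocks must have length at least $K$, so blocking gives an error of order $K/\sqrt N$ at best. Adams and Nobel (2010) need only ergodicity, but they fix the class of rules and obtain no rate.

The second route uses martingales and sequential prediction (Rakhlin *et al.* 2015). Linear threshold rules have infinite sequential dimension, so the predictors must be restricted. Smoothed analysis assumes that the whole predictor vector has a bounded density given the past, either with respect to a fixed measure or in every direction (Haghtalab *et al.* 2021, Block *et al.* 2022, Block and Simchowitz 2022). This fails for lags of a continuous series, since all but the newest coordinates are already known. Mixing-free results for least squares (Simchowitz *et al.* 2018) rely on its quadratic loss. A square-root restriction also appears in the study of signs of random convolutions by Dirksen *et al.* (2017).

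We show that for linear rules it is enough to control second moments and entropy. The resulting bound contains no mixing time and, for lags up to $N$, no lag length. The reason is that a linear rule applies the same filter at every date. We normalise this filter by a regularised Mahler measure. Under that normalisation there are few distinguishable filters, and none can stay close to its threshold for long without exhausting the entropy of the data.

The paper is organised as follows. Section 2 sets out the problem, and Section 3 shows that all linear rules can be approximated from short lists fixed in advance. Section 4 derives the main bound and shows that its order is sharp. Section 5 gives the real-time strategy. Section 6 treats series without densities, including the capacity problem of Schröder *et al.* (1996). Longer proofs are in the appendices.

## 2 Investment rules and data snooping

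### 2.1 The investor's problem

At date $t$ the investor has information $\mathcal F_t$, which includes the current and past values of the return $r_t$ and of a predictor $z_t\in\mathbb R^d$. The leading case is $z_t=r_t$. Returns are integrable, and we write

$$r_{t+1}=g_t+u_{t+1},\qquad g_t=E(r_{t+1}\mid\mathcal F_t),\qquad t=1,\dots,N.$$

No model is imposed on $g_t$. Fix $1\le K\le N$ and let $x_t=(z_t',\dots,z_{t-K+1}')'$. The vector $z=(z_{2-K},\dots,z_N)$ collects all the predictors used and has fewer than $2dN$ coordinates. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants.

**Definition 2.1** A **rule** $\theta=(a,c)\in\mathbb R\times\mathbb R^{dK}$ has forecast $y_t(\theta)=a+c'x_t$, position $\mu_t(\theta)=\mathbf 1[y_t(\theta)>0]$ and sample profit

$$\Pi_N(\theta)=\frac1N\sum_{t=1}^N r_{t+1}\mu_t(\theta).$$

For $1\le s\le\min(dK,N)$, let $\Theta_s$ be the set of rules in which $c$ has at most $s$ non-zero entries. Put $L=\log(edN/s)$.

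Neither the location nor the size of the coefficients is restricted. Taking $d=1$ and $s=K$ gives all rules in $K$ consecutive lags.

**Definition 2.2** The **snooping bias** is

$$\Delta_N=\sup_{\theta\in\Theta_s}\Big|\frac1N\sum_{t=1}^N u_{t+1}\mu_t(\theta)\Big|.$$

It bounds the part of any rule's sample profit that comes from unpredictable returns.

**Assumption 2.1** The Kullback–Leibler divergence $D$ of the law of $z$ from the standard Gaussian law satisfies $d+D/N\le H<\infty$.

**Assumption 2.2** $E(e^{bu_{t+1}}\mid\mathcal F_t)\le e^{b^2\sigma^2/2}$ for all real $b$ and all $t$.

Assumption 2.1 does not require the series to be close to Gaussian. It holds with $H$ independent of $N$ whenever $d$ is fixed, second moments are bounded and one-step conditional entropies are bounded below (Appendix B). This allows non-linear dynamics, changing volatility, long memory and structural breaks.

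### 2.2 Why counting parameters is not enough

In both examples below, returns are i.i.d. standard normal.

**Example 2.1** Some condition on the predictors is needed. Let $K=1$ and $z_t=\sum_{j=1}^t2^{-j}\operatorname{sign}(r_j)$. The rule $\mathbf 1[\xi-z_t>0]$ with $\xi=z_{N+1}$ predicts every sign correctly. Here $D=\infty$.

**Example 2.2** Even for $z_t=r_t$, Vapnik–Chervonenkis dimension and mixing cannot give the result we seek. Let $\tau(t)$ be the date of the largest absolute return in the window $x_t$, and put

$$v(x_t)=|r_{\tau(t)}|,\qquad f(x_t)=\sum_{\tau(t)<j\le t}2^{\tau(t)-j}\operatorname{sign}(r_j).$$

Given parameters $(v_i,\xi_i)_{i\le K}$, invest when $v(x_t)=v_i$ and $f(x_t)<\xi_i$ for some $i$. This class has dimension at most $K$: a shattered set contains at most one point for each value of $v$, and a rule invests at no more than $K$ values of $v$.

The date $\tau(t)$ changes only if the largest of $K+1$ consecutive absolute returns lies at one end, which has probability $2/(K+1)$. If $N=o(K^2)$, then with probability tending to one $\tau(t)$ takes at most $K$ values. For each value $\tau$ choose $v_i=|r_\tau|$ and $\xi_i=\sum_{\tau<j\le N+1}2^{\tau-j}\operatorname{sign}(r_j)$. The resulting rule predicts every sign correctly.

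## 3 Approximation properties of linear rules

### 3.1 A scale for filters

Write $c=(c_0',\dots,c_{K-1}')'$ and $\hat c(\omega)=\sum_kc_ke^{ik\omega}\in\mathbb C^d$. For real or complex $c$, define

$$\Lambda(c)=\frac12\int_0^{2\pi}\log\big(1+|\hat c(\omega)|^2\big)\frac{d\omega}{2\pi}.$$

This is the information rate of a Gaussian channel with filter $c$, white input and unit noise. Parseval's identity gives

$$|\Lambda(c)-\Lambda(\tilde c)|\le|c-\tilde c|/2.\tag{1}$$

If $c\ne0$, then $\Lambda(wc)$ increases strictly and continuously from $0$ to $\infty$ as $w\ge0$ increases. A rule can therefore be rescaled to have any positive value of $\Lambda$ without changing its positions.

**Definition 3.1** The **depth** of date $t$ for a rule with $c\ne0$ is $\ell_t(\theta)=\Lambda(c/|y_t(\theta)|)$, taken to be infinite if $y_t(\theta)=0$. For constant rules, those with $c=0$, it is zero.

Depth measures the precision needed in the coefficients to determine the position at date $t$. The next lemma says that there are few filters of a given scale. The one after it says that depths have an exponential moment like that of independent variables, however strongly the forecasts are correlated.

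**Lemma 1** Fix any $s$ coordinates of $c$ and set the others to zero. The volume of $\{c\in\mathbb C^s:\Lambda(c)\le\lambda\}$ is at most $d^se^{4s\lambda}$ times that of the unit ball of $\mathbb C^s$.

For consecutive lags of one series, the corresponding volume for the Mahler measure itself was computed exactly by Chern and Vaaler (2001). We need arbitrary lags.

**Lemma 2** Fix a rule with $c\neq0$, and let $T$ be the matrix with $(Tz)_t=c'x_t$.

(a) For $W=\operatorname{diag}(w_1,\dots,w_N)$ with all $w_t\ge0$,

$$\tfrac12\log\det(I+WTT'W)\ge\sum_t\Lambda(w_tc).$$

(b) If $z$ is standard Gaussian, then $E\exp\big(\frac12\sum_t\ell_t(\theta)\big)\le e^{2N}$.

**Proofs:** See Appendix A.

### 3.2 Dictionaries of rules

Let $Q=N+|z|^2$, and let $n(\theta,\tilde\theta)$ be the number of dates at which two rules take different positions.

**Lemma 3** For each $\lambda\ge1$ there is a finite set $\mathcal D(\lambda)\subset\Theta_s$, depending only on $\lambda,d,K,s$, with

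$$\log|\mathcal D(\lambda)|\le Cs(\lambda+L).$$

Its non-constant members satisfy $|\Lambda(c)-\lambda|\le1/2$. For every sample and every $\theta\in\Theta_s$ there is a *rounding* $\tilde\theta\in\mathcal D(\lambda)$ such that, apart from at most $Qe^{-2\lambda}$ dates,

$$\mu_t(\theta)\ne\mu_t(\tilde\theta)\quad\Longrightarrow\quad\tilde\theta\text{ is non-constant},\quad|y_t(\tilde\theta)|\le1,\quad\ell_t(\theta)\ge\lambda.$$

**Proof:** See Appendix A.

Let $J=\lceil\log_2(N/s)\rceil$ and $\mathcal D_j=\mathcal D(2^j)$ for $0\le j\le J$. Let $\mathcal D_{-1}$ contain only the rule $\theta_{-1}$ that never invests. A single budget controls the approximation errors at all these levels.

**Proposition 1** Under Assumption 2.1 there is a function $\Phi$ of $z$, with $E\Phi\le CHN$, such that for every sample and every $\theta\in\Theta_s$ there are $\theta_j\in\mathcal D_j$, $0\le j\le J$, satisfying

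$$\sum_{j=0}^{J+1}2^j\,n(\theta_j,\theta_{j-1})\le\Phi,\qquad\text{where }\theta_{J+1}=\theta.\tag{2}$$

**Proof:** Let $\theta_J\in\mathcal D_J$ be a rounding of $\theta$. For $0\le j<J$, let $\theta_j\in\mathcal D_j$ be a rounding of $\theta_J$. If $\theta_J$ is non-constant and $|y_t(\theta_J)|\le1$, then $\ell_t(\theta_J)\ge2^J-1/2\ge2^{J-1}$. Lemma 3 therefore gives

$$n(\theta,\theta_J)\le\#\{t:\ell_t(\theta_J)\ge2^{J-1}\}+Qe^{-2^{J+1}},$$

$$n(\theta_j,\theta_J)\le\#\{t:\ell_t(\theta_J)\ge2^j\}+Qe^{-2^{j+1}}.$$

We have $n(\theta_0,\theta_{-1})\le N$ and $\sum_{j\ge0}2^j\mathbf 1[\ell\ge2^j]\le2\ell$. By the triangle inequality for $n$, (2) holds with

$$\Phi=C\Big(Q+\max_{\vartheta\in\mathcal D_J}\sum_t\ell_t(\vartheta)\Big).$$

The Donsker–Varadhan inequality states that $Ef(z)\le D+\log E_0e^{f(z)}$, where $E_0$ denotes expectation under the standard Gaussian law. Taking $f=|z|^2/4$ gives $EQ\le CHN$. Taking $f$ to be half the maximum above and using Lemma 2(b),

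$$\tfrac12E\max_{\vartheta\in\mathcal D_J}\sum_t\ell_t(\vartheta)\le D+\log|\mathcal D_J|+2N\le CHN,$$

because $s2^J\le2N$ and $sL\le dN$. ■

## 4 Estimation by maximising profit

### 4.1 The main bound

**Proposition 2** Under Assumptions 2.1 and 2.2,

$$E\Delta_N\le C\sigma\sqrt{\frac{Hs\log(edN/s)}{N}}.\tag{3}$$

Under Assumption 2.1 alone, for every $M>0$,

$$E\Delta_N\le CM\sqrt{\frac{HsL}{N}}+2\max_{t\le N}E\big(|r_{t+1}|\mathbf 1[|r_{t+1}|>M]\big).\tag{4}$$

In particular, $E\Delta_N\to0$ if $H$ is bounded, returns are uniformly integrable and $s=o(N)$.

**Proof:** For two fixed rules put $f_t=\mu_t(\vartheta)-\mu_t(\tilde\vartheta)$, which is $\mathcal F_t$-measurable. By Assumption 2.2, for $b>0$ and either sign,

$$E\exp\Big(\pm b\sum_tu_{t+1}f_t-\tfrac12b^2\sigma^2n(\vartheta,\tilde\vartheta)\Big)\le1.$$

Fix $\kappa>0$ and take $b=\kappa2^j/\sigma$. Summing over pairs and applying Jensen's inequality shows that

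$$Z_j=\max_{\mathcal D_j\times\mathcal D_{j-1}}\Big\{\Big|\sum_tu_{t+1}f_t\Big|-\sigma\kappa2^jn(\vartheta,\tilde\vartheta)\Big\}$$

satisfies $EZ_j\le C\sigma s(1+2^{-j}L)/\kappa$. Since $J+1\le CL$, we get $\sum_{j=0}^JEZ_j\le C\sigma sL/\kappa$.

Now expand $\mu_t(\theta)$ along the chain of Proposition 1. For the last link use $|u|\le h+u^2/h$ with $h=\sigma\kappa2^{J+1}$. This gives

$$N\Delta_N\le\sum_{j=0}^JZ_j+\sigma\kappa\Phi+\frac{\sum_tu_{t+1}^2}{\sigma\kappa2^{J+1}}.$$

The last term has expectation at most $\sigma s/\kappa$. Hence $NE\Delta_N\le C\sigma(sL/\kappa+\kappa HN)$, and $\kappa=\sqrt{sL/(HN)}$ gives (3).

For (4), split each return according to whether $|r_{t+1}|\le M$, and centre both parts given $\mathcal F_t$. The bounded part satisfies Assumption 2.2 with $\sigma=M$, by Hoeffding's lemma. The other part contributes at most its mean absolute value. ■

Let $B^N$ maximise $\Pi_N$ over $\Theta_s$. This is the estimator of Skouras (1998). The predictable part of a rule's profit is $G_N(\theta)=N^{-1}\sum_tg_t\mu_t(\theta)$. Since $|\Pi_N-G_N|\le\Delta_N$,

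$$\max_{\Theta_s}G_N-G_N(B^N)\le2\Delta_N.$$

Suppose the model contains a risk neutral best predictor, in the sense that some rule has $\mu_t=\mathbf 1[g_t>0]$ at every date. The inequality then reads

$$\frac1N\sum_t|g_t|\,\mathbf 1\big[\mu_t(B^N)\ne\mathbf 1[g_t>0]\big]\le2\Delta_N.$$

Thus the cost of the estimator's wrong positions over the sample obeys (3), however the magnitude of $g_t$ changes over time.

### 4.2 Sharpness

**Proposition 3** Let $z_t=r_t$ be i.i.d. standard normal with its natural filtration, so that $H=\sigma=1$.

(a) If $K=N$, then $E\Delta_N\ge C^{-1}\sqrt{s\log(eN/s)/N}$ for all $1\le s\le N$.

(b) If $s=K$, then $E\Delta_N\ge\frac1{96}\sqrt{K/N}$ for all $1\le K\le N$.

**Proof:** See Appendix A.

Part (a) shows that the dependence of (3) on $s$ and $N$ cannot be improved. By part (b), for $K$ consecutive lags of Gaussian white noise, the expected bias vanishes if and only if $K=o(N)$.

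**Remark 1** *Proposition 2 compares sample profit with conditional expected profit. It does not assert a uniform law of large numbers around unconditional expected profit. Such a law is false in part of the range $K=o(N)$, even for i.i.d. Gaussian returns (Appendix C). The next section gives an out-of-sample guarantee that does not need one.*

## 5 An algorithm for investing in real time

### 5.1 The algorithm

Suppose $|r_{t+1}|\le1$ and allow positions in $[0,1]$. We combine the dictionaries by online chaining (Cesa-Bianchi and Lugosi 1999, Gaillard and Gerchinovitz 2015), using the weight update of Cesa-Bianchi *et al.* (2007).

Assume $HsL\le N/4$, since otherwise any strategy satisfies the bound below. Put $\kappa=\sqrt{sL/(HN)}$ and let $J'$ be the largest integer with $\kappa2^{J'}\le1/2$. Then $0\le J'<J$.

**Step 1.** At each level $0\le j\le J'$, give weight one to every pair $(\vartheta,\tilde\vartheta)\in\mathcal D_j\times\mathcal D_{j-1}$. Its advice at date $t$ is $f_t=\mu_t(\vartheta)-\mu_t(\tilde\vartheta)$.

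**Step 2.** At date $t$, compute the weighted average advice $\bar f^j_t$ at each level. Put $v_t=\sum_j\bar f^j_t$ and invest $\hat\mu_t=\min\{1,\max\{0,v_t\}\}$.

**Step 3.** Put $\gamma_t=0$ if $v_t>1$ and $r_{t+1}>0$, or if $v_t<0$ and $r_{t+1}<0$. Otherwise put $\gamma_t=r_{t+1}$. Multiply each weight at level $j$ by $1+\kappa2^j\gamma_tf_t$, and return to Step 2 for the next date.

### 5.2 Its out-of-sample profit

**Proposition 4** Under Assumption 2.1, if $|r_{t+1}|\le1$ for all $t$, then

$$E\Big[\max_{\theta\in\Theta_s}\Pi_N(\theta)-\frac1N\sum_tr_{t+1}\hat\mu_t\Big]\le C\sqrt{\frac{Hs\log(edN/s)}{N}}.$$

**Proof:** Fix a level $j$ and put $b=\kappa2^j$. At date $t$ the total weight is multiplied by $1+b\gamma_t\bar f^j_t\le\exp(b\gamma_t\bar f^j_t)$. The total is at least the weight of any one pair, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Every pair therefore satisfies

$$\sum_t\gamma_t(f_t-\bar f^j_t)\le\frac{\log(|\mathcal D_j||\mathcal D_{j-1}|)}{b}+b\,n(\vartheta,\tilde\vartheta).\tag{5}$$

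Checking the cases in Step 3 shows that $r_{t+1}(\mu-\hat\mu_t)\le\gamma_t(\mu-v_t)$ for every $\mu\in[0,1]$. Given $\theta$, take its chain from Proposition 1 and sum (5) over $j\le J'$:

$$\sum_tr_{t+1}\big(\mu_t(\theta_{J'})-\hat\mu_t\big)\le CsL/\kappa+\kappa\Phi.$$

By (2), $n(\theta,\theta_{J'})\le2^{-J'-1}\Phi\le2\kappa\Phi$. The total shortfall against every rule is thus at most $CsL/\kappa+3\kappa\Phi$. Take expectations and divide by $N$. ■

Each position $\hat\mu_t$ is chosen before its return is seen, while the benchmark chooses its lags and weights after seeing the whole sample. The model need not be correctly specified, and returns may depend on the predictors in any way.

**Remark 2** *Propositions 2 and 4 extend, with $C$ depending on $m$, to all Boolean functions of $m$ rules in $\Theta_s$. Use as dictionaries the Boolean functions of $m$ members of $\mathcal D_j$. Their log-sizes are at most $m\log|\mathcal D_j|+2^m$, and (2) holds with $N+m\Phi$, which is all the proofs use. When $s=dK$, this covers the sign of any network with a fixed number of threshold or ReLU units and unrestricted weights, because each activation pattern makes every unit's input affine in $x_t$.*

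## 6 Series without densities

For a stationary scalar predictor, the qualitative result needs only the absence of atoms. The same argument gives information about coin tosses.

**Proposition 5** Let $d=1$.

(a) Suppose $(z_t)_{t\in\mathbb Z}$ is stationary with finite variance, and the conditional law of $z_0$ given its past almost surely has no atoms. If returns are uniformly integrable and $s=o(N)$, then $E\Delta_N\to0$.

(b) Suppose $z_t=r_t$ are independent fair signs. For every $\varepsilon>0$ there is $\alpha>0$ such that, whenever $s\le\alpha N$, with probability at least $1-2e^{-\alpha N}$ every rule in $\Theta_s$ predicts at least $(1/4-\varepsilon)N$ signs incorrectly.

**Proof:** See Appendix A.

Schröder *et al.* (1996) ask how long a random bit sequence a threshold rule in $K$ lags can reproduce. Their simulations give about $1.82K$ predictions for a string and $1.70K$ for a ring. Counting threshold functions gives an upper bound of order $K^2$. Part (b) gives order $K$, and it also applies to a ring after discarding the predictions whose windows wrap around. We know of no earlier proof of a linear bound. For recent work on the dimension of autoregressive threshold functions, see Doron-Arad *et al.* (2026).

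## 7 Conclusion

Under an entropy condition and sub-Gaussian innovations, linear rules in overlapping lags obey the snooping bound known for independent regressors. For bounded returns, the same rate bounds the cost of learning the best rule in real time. These facts come from the structure of linear filters: another class with the same dimension and memory can fit pure noise perfectly whenever $N=o(K^2)$.

Three questions remain. The real-time strategy uses exponentially large dictionaries, and we do not provide an efficient version. For consecutive lags our upper and lower bounds differ by a factor $\sqrt{\log(eN/K)}$. For coin tosses with $K=o(N)$, we show that the best hit rate is asymptotically at most $3/4$, but not that it tends to $1/2$.

## 8 Appendices

### Appendix A: Proofs of the lemmata and remaining propositions

**Proof of Lemma 1**

First consider one series and a set $S$ of $p\ge1$ lags. For $\omega\in[0,2\pi)^p$ let $U(\omega)=(e^{ik\omega_j})_{j\le p,\,k\in S}$. Expanding the determinant shows that $|\det U|^2/p!$ is a probability density with respect to the uniform law. It is unchanged by a common rotation of the $\omega_j$, so each $\omega_j$ is uniform under it.

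Write $E_U$ for expectation under this density. Then $4p\Lambda(c)=E_U\sum_j2\log(1+|(Uc)_j|^2)$, and Jensen's inequality gives

$$e^{-4p\Lambda(c)}\le E_U\prod_j\big(1+|(Uc)_j|^2\big)^{-2}.$$

Integrate over $c\in\mathbb C^p$. The map $c\mapsto Uc$ has real Jacobian $|\det U|^2$, and $\int_{\mathbb C}(1+|w|^2)^{-2}dw=\pi$. Hence

$$\int_{\mathbb C^p}e^{-4p\Lambda(c)}dc\le\pi^pE_U|\det U|^{-2}=\pi^p/p!.$$

The set $\{\Lambda\le\lambda\}$ thus has volume at most $e^{4p\lambda}\pi^p/p!$.

In general, suppose $p_i$ of the $s$ coordinates belong to series $i$. If $\Lambda(c)\le\lambda$, the same holds for the filter of each series. The volume is therefore at most

$$e^{4s\lambda}\pi^s\Big/\prod_ip_i!\le d^se^{4s\lambda}\pi^s/s!,$$

and $\pi^s/s!$ is the volume of the unit ball. ■

**Proof of Lemma 2**

(a) For $q\ge N+K$, the matrix $TT'$ is the leading $N\times N$ block of the $q\times q$ circulant matrix $\Sigma$ with eigenvalues $f_l=|\hat c(2\pi l/q)|^2$. To see this, apply the filter to white noise on a circle of $q$ dates.

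Let $w_1,\dots,w_q$ be positive and put $A=\operatorname{diag}(w_t^{-2})$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X,Y$ (Bhatia 1997, Chapter IX). Since $e^{-v\Sigma}$ has constant diagonal, it gives

$$\operatorname{tr}e^{-v(A+\Sigma)}\le\sum_te^{-vw_t^{-2}}\,\frac1q\sum_le^{-vf_l},\qquad v>0.$$

Using $\log(b/a)=\int_0^\infty(e^{-va}-e^{-vb})\,dv/v$ twice,

$$\log\frac{\det(A+\Sigma)}{\det A}=\int_0^\infty\big(\operatorname{tr}e^{-vA}-\operatorname{tr}e^{-v(A+\Sigma)}\big)\frac{dv}v\ge\sum_t\frac1q\sum_l\log(1+w_t^2f_l).$$

The left side is $\log\det(I+\operatorname{diag}(w)\Sigma\operatorname{diag}(w))$, so the inequality extends by continuity to non-negative weights. Set $w_t=0$ for $t>N$ and let $q\to\infty$.

(b) Given integers $k_t\ge0$, choose $w_t$ with $\Lambda(w_tc)=k_t$. If $\ell_t\ge k_t$, then $|w_ty_t|\le1$. A Gaussian vector $Y$ with covariance $V$ and any mean satisfies $Ee^{-|Y|^2/2}\le\det(I+V)^{-1/2}$. By (a),

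$$P(\ell_t\ge k_t\text{ for all }t)\le e^{N/2}Ee^{-|Wy|^2/2}\le\exp\Big(\frac N2-\sum_tk_t\Big).$$

The depths are finite almost surely. Summing over their integer parts,

$$Ee^{\sum_t\ell_t/2}\le\sum_{k_1,\dots,k_N\ge0}e^{N-\sum_tk_t/2}=\Big(\frac e{1-e^{-1/2}}\Big)^N\le e^{2N}.\qquad■$$

**Proof of Lemma 3**

Put $\eta=e^{-\lambda}$, $R=d^se^{4s(\lambda+1)}$ and $A=2R\sqrt s/\eta$. Let $\mathcal D(\lambda)$ consist of the constant rules $(\pm2,0)$ and all $(a,c)\in\Theta_s$ with

$$c\in(\eta/\sqrt s)\mathbb Z^{dK},\qquad|\Lambda(c)-\lambda|\le\tfrac12,\qquad a\in\eta\mathbb Z,\qquad|a|\le A+1.$$

*Size.* There are at most $e^{sL}$ sets $S$ of $s$ coordinates. Fix one. Around each admissible $c$ supported in $S$, place a cube of side $\eta/\sqrt s$ in $\mathbb C^s=\mathbb R^{2s}$. These cubes have disjoint interiors and, by (1), lie in $\{\Lambda\le\lambda+1\}$. By Lemma 1 their number is at most

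$$R\,\frac{\pi^s}{s!}\Big(\frac s{\eta^2}\Big)^s\le R(\pi e)^se^{2s\lambda}.$$

There are at most $2(A+1)/\eta+1$ intercepts. Since $\log d\le L$, the size bound follows.

*Rounding.* A constant rule is rounded to the constant rule with the same position. Otherwise rescale $\theta$ so that $\Lambda(c)=\lambda$, which changes neither positions nor depths. Choose $S$ containing the support of $c$, and let $x_{t,S}$ be the corresponding part of $x_t$. Then $\sum_t|x_{t,S}|^2\le s|z|^2$.

Open unit balls of $\mathbb C^s$, centred at spacing $2$ on the segment from $0$ to $c$, are disjoint and lie in $\{\Lambda\le\lambda+1\}$. Lemma 1 therefore gives $|c|\le2R$.

If $|a|>A$, take the constant rule with the sign of $a$. Its position can differ from that of $\theta$ only when $|x_{t,S}|>\sqrt s/\eta$. This happens on at most $\eta^2|z|^2$ dates.

If $|a|\le A$, use random rounding as in Livshyts (2021). Round $a$ and each coordinate of $c$ to a neighbouring lattice point, independently and without bias. The expected value of $\sum_t(y_t(\tilde\theta)-y_t(\theta))^2$ is at most $\eta^2Q$, so some outcome satisfies this bound. It belongs to $\mathcal D(\lambda)$ by (1). Apart from at most $\eta^2Q$ dates, the two forecasts differ by at most one. If the positions differ at such a date, both forecasts have modulus at most one, and so $\ell_t(\theta)\ge\lambda$. ■

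**Proof of Proposition 3**

(a) Let $m=\lfloor N/2\rfloor$, and first suppose $s\le\varepsilon_0m$ for a small absolute constant $\varepsilon_0$. Consider the dates $1,\dots,m$ and the lags $m,\dots,2m-1$. The $m\times m$ matrix $X=(r_{t-k})$ is independent of $r_2,\dots,r_{m+1}$. A rule chosen by date $m+1$ has zero expected profit afterwards. Hence

$$NE\Delta_N\ge E\max_c\sum_{t\le m}r_{t+1}\mathbf 1[(Xc)_t>0],\tag{6}$$

where $c$ ranges over vectors with $s$ entries $\pm s^{-1/2}$ and the rest zero.

Split the singular value decomposition as $X=X_1+X_2$, where $X_2$ contains the singular values above $128\sqrt m$. Distinct columns of $X$ have inner products with second moment $m$, so $E\operatorname{tr}(X'X)^2\le4m^3$. For $c$ drawn uniformly, $Ecc'=I/m$, and therefore $E|X_2c|^2\le2^{-12}m$. Call $c$ *good* if

$$\|Xc\|_1\ge m/4,\qquad|Xc|\le4\sqrt m,\qquad|X_2c|\le\sqrt m/16.$$

Each $(Xc)_t$ is standard normal. The first condition has probability at least $1/4$ by the Paley–Zygmund inequality, and each of the others fails with probability at most $1/16$. With probability at least $1/16$ over $X$, a fraction at least $1/16$ of the vectors is good. Fix such an $X$.

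Let $v\in\{\pm1\}^m$ and $h=X_1'v$, so that $|h|\le128m$. If $c$ is good and $\operatorname{sign}(Xc)$ differs from $v$ in at most $2^{-14}m$ places, then

$$h'c\ge m/4-m/16-m/16=m/8.$$

The set $\{k:|h_k|\ge m/(16\sqrt s)\}$ has at most $2^{22}s$ elements. Coordinates outside it contribute at most $m/16$ to $h'c$. By Cauchy–Schwarz, it must contain at least $2^{-22}s$ points of the support of $c$. For small $\varepsilon_0$, the fraction of vectors with this property is at most

$$2^s(2^{22}s/m)^{2^{-22}s}\le(s/m)^{2^{-23}s}.$$

Covering the position vectors by Hamming balls of radius $2^{-14}m$ thus requires at least $\frac1{16}(m/s)^{2^{-23}s}$ balls. Sudakov's inequality states that a set needing $M$ Euclidean balls of radius $\rho$ has Gaussian width at least $C^{-1}\rho\sqrt{\log M}$ (Boucheron *et al.* 2013, Chapter 13). The right side of (6) is therefore at least $C^{-1}\sqrt{ms\log(m/s)}$.

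If $s>\varepsilon_0m\ge1$, apply this with $\lfloor\varepsilon_0m\rfloor$ in place of $s$. If $\varepsilon_0m<1$, then $N$ is bounded and the constant rules suffice.

(b) Take $c=(NK)^{-1/2}\sum_{j\le N}r_{j+1}x_j$, so that

$$y_t=c'x_t=(NK)^{-1/2}\sum_{j=1}^N\sum_{k=1}^Kr_{j+1}r_{j+1-k}r_{t+1-k}.$$

A monomial with three distinct indices occurs at most six times. At most $2K$ terms have a repeated index, and each has $L^2$ norm $\sqrt3$. Hence $(Ey_t^2)^{1/2}\le\sqrt6+2\sqrt3<6$, and $P(|y_t|\ge24)\le1/16$. Also,

$$\frac{\partial y_t}{\partial r_{t+1}}=(NK)^{-1/2}\Big(|x_t|^2+\sum_{k=1}^{\min(K,N-t)}r_{t+1+k}r_{t+1-k}\Big)$$

has mean $\sqrt{K/N}$ and $L^2$ norm at most $2\sqrt{K/N}$.

Let $f(y)=\int_{-24}^{24}(\mathbf 1[y>b]-\frac12)\,db$, which is $y$ clipped to $[-24,24]$. Gaussian integration by parts and Cauchy–Schwarz give

$$Er_{t+1}f(y_t)=E\Big(\mathbf 1[|y_t|<24]\frac{\partial y_t}{\partial r_{t+1}}\Big)\ge\tfrac12\sqrt{K/N}.$$

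By the integral representation of $f$, the average of the left side over $t$ is at most $48E\Delta_N$. ■

**A lemma for Proposition 5**

Let $d=1$. For $\tau>0$ define $\rho_t(\tau)=\sup_mP(|z_t-m|\le\tau\mid z_{t-1},z_{t-2},\dots)$.

**Lemma 4** For $\rho,\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Given $\tau,V>0$, let $\mathcal E$ be the event that $|z|^2\le VN$ and that $\rho_t(\tau)>\rho$ for at most $\delta N$ of the dates $2-K,\dots,N$. There is $\lambda_0=\lambda_0(\rho,\varepsilon,\tau,V)$ such that every fixed rule with $\Lambda(c)\ge\lambda_0$ satisfies

$$P\big(\mathcal E,\ \#\{t:|y_t|\le1\}\ge(\rho+\varepsilon)N\big)\le e^{-\delta N}.$$

**Proof:** Put $\lambda=\Lambda(c)$ and fix $F\subset\{1,\dots,N\}$. Let $T_F$ contain the rows of $T$ indexed by $F$, and put $A=I+T_F'T_F$. Completing squares, starting with the latest coordinate of $z$, gives

$$|z|^2+\sum_{t\in F}y_t^2\ge\sum_ie^{2\lambda_i}(z_i-m_i)^2.\tag{7}$$

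Here $m_i$ is an affine function of the coordinates before $i$, and

$$e^{2\lambda_i}=\min\{v'Av:v_i=1,\ v_j=0\text{ for }j<i\}.$$

The product of these numbers is $\det A$, so Lemma 2(a) gives $\sum_i\lambda_i\ge|F|\lambda$.

Szegő's theorem states that, for positive continuous $w$, the infimum of $\int|p(e^{i\omega})|^2w\,d\omega/2\pi$ over polynomials with $p(0)=1$ is $\exp\int\log w\,d\omega/2\pi$ (Grenander and Szegő 1958). Take $w=1+|\hat c|^2$, which is even, so real polynomials suffice. Use the coefficients of $p$ as $v_i,v_{i+1},\dots$, discarding those after date $N$. By Parseval's identity, $v'Av$ is at most the integral. Thus $\lambda_i\le\lambda$ for every $i$.

It follows that $G=\{i:\lambda_i\ge\sqrt\lambda\}$ has at least $|F|-2N/\sqrt\lambda$ elements. Suppose $\mathcal E$ holds and $|y_t|\le1$ on $F$. By (7), at most $(V+1)N\tau^{-2}e^{-2\sqrt\lambda}$ indices in $G$ have $|z_i-m_i|>\tau$. Choose $\lambda_0$ so that both this number and $2N/\sqrt\lambda$ are at most $\delta N$.

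Then all but $2\delta N$ of the events $\{|z_i-m_i|\le\tau,\ \rho_i(\tau)\le\rho\}$, $i\in G$, occur. Each has probability at most $\rho$ given the past. Hence

$$P(\mathcal E,\ |y_t|\le1\text{ on }F)\le\sum_{j\le2\delta N}\binom{2N}j\rho^{|F|-3\delta N}\le e^{hN}\rho^{|F|},$$

where $h=h(\delta,\rho)\to0$ as $\delta\to0$.

We finish as in Panconesi and Srinivasan (1997). Let $Y=\#\{t:|y_t|\le1\}$. Multiplying by $b^{|F|}$ and summing over $F$ gives

$$E\big(\mathbf 1_{\mathcal E}(1+b)^Y\big)\le e^{hN}(1+b\rho)^N,\qquad b>0.$$

Apart from $e^{hN}$, this is the binomial generating function. Chernoff's argument bounds the required probability by $e^{(h-2\varepsilon^2)N}$. Choose $\delta$ with $h+\delta\le2\varepsilon^2$. ■

**Proof of Proposition 5**

(a) By the truncation used for (4), we may suppose $|r_{t+1}|\le M$. Take $\lambda=\sqrt{N/s}$, so that $\lambda\to\infty$ and $\log|\mathcal D(\lambda)|=o(N)$.

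Fix $\varepsilon\in(0,1)$ and apply Lemma 4 with $\rho=\varepsilon$. The absence of atoms implies $\rho_0(\tau)\to0$ almost surely as $\tau\to0$. By stationarity and Markov's inequality, we can choose $\tau$ and $V$ so that $P(\mathcal E)\ge1-\varepsilon$ for all $N$.

Apply a union bound over $\mathcal D(\lambda)$, followed by Lemma 3. With probability at least $1-\varepsilon-o(1)$, every rule differs from its rounding on at most $3\varepsilon N$ dates. The exponential inequality in the proof of Proposition 2 controls the dictionary itself. Since $|u_{t+1}|\le2M$,

$$E\Delta_N\le CM\sqrt{\log|\mathcal D(\lambda)|/N}+8M\varepsilon+o(1).$$

Let $N\to\infty$ and then $\varepsilon\to0$.

(b) We may suppose $\varepsilon<1/4$. Apply Lemma 4 with $\rho=\tau=1/2$ and $V=2$, so that $\mathcal E$ always holds. Fix $\lambda\ge\lambda_0+1$ with $3e^{-2\lambda}\le\varepsilon$.

For a fixed member of $\mathcal D(\lambda)$, call a date *clear* if $|y_t|>1$. With probability at least $1-e^{-\delta N}$, at least $(1/2-\varepsilon)N$ dates are clear. Whether $t$ is clear is known at date $t$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-2\varepsilon^2N}$, the number of errors on clear dates is at least half their number minus $\varepsilon N$.

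Any rule agrees with its rounding on all but $\varepsilon N$ of the rounding's clear dates. If the two events hold throughout the dictionary, every rule therefore makes at least $(1/4-3\varepsilon)N$ errors. Finally,

$$\log|\mathcal D(\lambda)|\le Cs\big(\lambda+\log(eN/s)\big)\le\tfrac12\min(\delta,2\varepsilon^2)N$$

when $s/N$ is small enough. Take a union bound and replace $\varepsilon$ by $\varepsilon/3$. ■

### Appendix B: Sufficient conditions for Assumption 2.1

Let $h$ denote differential entropy. The chain rule gives

$$D=\sum_{t=2-K}^N\Big(\tfrac12E|z_t|^2+\tfrac d2\log2\pi-h(z_t\mid z_{2-K},\dots,z_{t-1})\Big).$$

If the second moments are at most $v$ and the conditional entropies at least $-v$, we may take $H=3(v+d)$. This includes every stationary series with finite variance and finite entropy rate.

It also includes any series with bounded second moments of the form $z_t=m_t+\Sigma_t\epsilon_t$, provided that:

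1. $\epsilon_t$ is independent of $(m_t,\Sigma_t,z_{t-1},z_{t-2},\dots)$;
2. the densities of the $\epsilon_t$ are uniformly bounded;
3. $E\log|\det\Sigma_t|$ is bounded below.

Indeed, conditioning reduces entropy, so each conditional entropy is at least $h(\epsilon_t)+E\log|\det\Sigma_t|$. The dynamics of $m_t$ and $\Sigma_t$ are otherwise unrestricted.

### Appendix C: Failure of the uniform law of large numbers

Let $z_t=r_t=1+u_t$ with $u_t$ i.i.d. standard normal. Suppose $s=K$ and $N\le AK\log K$ for a fixed $A$. We show that $\sup_\theta|\Pi_N(\theta)-E\Pi_N(\theta)|$ does not tend to zero in probability.

Divide $[\pi/4,3\pi/4]$ into $\lfloor\sqrt K\rfloor$ equal bands with midpoints $\omega_\nu$, and put

$$y^\nu_t=K^{-1/2}\sum_{k=0}^{K-1}\cos(k\omega_\nu)u_{t-k}.$$

Apply Doob's inequality to partial sums of $e^{ij\omega_\nu}u_j$. On any $K$ consecutive dates, $\max|y^\nu_t|\le b$ with probability at least $1-8/b^2$. Symmetric convex events are positively correlated under a centred Gaussian law (Royen 2014). For a large constant $b=b(A)$, therefore,

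$$P\big(\max_{t\le N}|y^\nu_t|\le b\big)\ge(1-8/b^2)^{\lceil N/K\rceil}\ge K^{-1/4}.$$

Split the spectral representation of $y^\nu$ into the part in band $\nu$ and its reflection, and a remainder. The first parts are independent across $\nu$. The transfer function is $O(K^{-1/2}/\operatorname{dist}(\omega,\pm\omega_\nu))$, so each remainder has variance $O(K^{-1/2})$. Except with probability $o(K^{-1/4})$, all remainders have modulus at most one at all dates.

Each first part thus stays within $b+1$ with probability at least $K^{-1/4}/2$. By independence, with probability tending to one some $\nu$ has $\max_t|y^\nu_t|\le b+2$. The rule $\mathbf 1[b+3+y^\nu_t>0]$ then invests at every sample date, and its sample profit tends to one. But $y^\nu_t$ has variance tending to $1/2$, uniformly in $\nu$, so the expected profits of these rules stay bounded away from one. ■
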